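# High dimensional estimate of Kronecker structured latent correlation under unknown random distortion of every entry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based estimators of the latent correlation matrix of a $p\times q$ matrix-variate tolerate unknown increasing transformations, but outliers and measurement error bias them. We show that a Kronecker expansion of the latent covariance matrix can remove this bias. Each entry of a latent Gaussian matrix is observed through its own unknown noisy channel, and the channels act independently. They must preserve a positive association with the latent entry and satisfy a polynomial invertibility condition. Both requirements hold, for example, when a transformed entry is replaced, with probability at most 0.29, by an outlier that depends arbitrarily on the clean value. Suppose that the number of Kronecker terms is fixed, the latent correlations satisfy nondegeneracy conditions, and the largest eigenvalue is bounded. Then a polynomial time rank-based estimator has squared Frobenius error $(p^2+q^2)/n$ up to logarithmic factors. For $n\ge\max(p/q,q/p)$, this rate cannot be improved even with clean Gaussian data. For one Kronecker term whose column factor decays geometrically, invertibility can be dropped, and the row factor can be estimated even from binary data with unknown response curves.

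*Key words:* matrix-variate, latent correlation matrix, Kronecker product, cellwise contamination, measurement error, rank statistics

## 1 Introduction

The covariance matrix of a $p\times q$ matrix-variate has too many parameters to be estimated from a small sample. A standard remedy for spatio-temporal and genomic data is the Kronecker expansion

$$\Sigma=\sum_{s=1}^r A_s\otimes B_s,\qquad A_s\in\mathbb R^{q\times q},\quad B_s\in\mathbb R^{p\times p}. \tag{1.1}$$

For $n$ Gaussian observations, Tsiligkaridis and Hero (2013) obtained a squared Frobenius error with leading term $r(p^2+q^2)/n$. Puchkin and Rakhuba (2024) replaced the dimensions by effective ranks, under an exponential moment condition on quadratic forms. Both methods start from the sample covariance matrix.

Niu and Zhao (2019) sought a robust version. Following work on nonparanormal and transelliptical distributions (Liu et al., 2012; Han and Liu, 2014), they allowed an unknown increasing transformation of every entry, interpreted it as contamination, and removed it with Kendall's $\tau$. Under a high level tail assumption, their bound for a latent correlation matrix of the form (1.1) is

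$$r\left[\frac{p^2+q^2+\log n}{n}+\Big(\frac{pq\log(pq)}{n}\Big)^2\right]. \tag{1.2}$$

However, such contamination never changes a rank. Outliers and measurement errors do, and they leave a bias in Kendall's $\tau$ that does not decrease with $n$. In the cellwise contamination model of Alqallaf et al. (2009), Loh and Tan (2018) proved entrywise bounds of order $\sqrt{\log(pq)/n}+\epsilon$ for a small contamination rate $\epsilon$. Corrections such as that of Fan et al. (2017) for binary data require the form of the distortion to be known.

In this paper, each entry of a latent Gaussian matrix passes independently through its own unknown random distortion. The structure (1.1), which is normally used to reduce variance, is used here to remove bias as well.

There are two main results. First, suppose that the distortions preserve positive association and are polynomially invertible, and that the latent correlations are nondegenerate. These are conditions (A1)–(A4) of Section 3. For fixed $r$, we estimate the latent correlation matrix $\mathbf R$ with entrywise error $n^{-1/2}$ and squared Frobenius error $\|\mathbf R\|_{op}^2(p^2+q^2)/n$, up to logarithmic factors. There is no bias term, even if a constant fraction of the entries of every observation are outliers. Second, suppose that $r=1$ and the column correlations decay geometrically. Then invertibility is not needed, and the row factor is estimated with entrywise error of order $\sqrt{\log(npq)/n}+q^{-1/2}$.

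The method draws on several earlier ideas. Tetrads and the correction for attenuation go back to Spearman (1904). Kronecker models with unknown additive error variances were studied by Browne (1984) and Greenewald and Hero (2015); in those models the data are linear in the latent variables. Scores that make all pairwise regressions linear were studied by de Leeuw (1988). Identifying an unknown measurement kernel through an operator eigenvalue problem is the approach of Hu and Schennach (2008), who use several measurements of one latent variable. Here each latent variable is measured once, and we obtain finite sample rates with $pq$ unknown kernels.

**Notations.** A *cell* is an index $a=(i,j)\in[p]\times[q]$. For a matrix, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The rearrangement $\mathcal T$ of Van Loan and Pitsianis (1993) moves entry $((i,j),(i',j'))$ of a $pq\times pq$ matrix to row $(j,j')$ and column $(i,i')$. Thus $\mathcal T(\Sigma)$ has rank at most $r$. For functions of a latent variable, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $N(0,1)$, and $H(z)=z$. We put $\delta=\sqrt{\log(npq)/n}$. Positive constants $c,C$ may change from line to line. They depend only on $r$ and on the numbers $c_0,\nu$ in the assumptions.

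## 2 Latent correlation matrix estimation under unknown channels

### 2.1 The model and some concepts

**Definition 1 (Noisy nonparanormal distribution).** Let $\mathbf R$ be the correlation matrix of $\Sigma$, and let $\mathrm{vec}(W)\sim N(0,\mathbf R)$. Put

$$Z_a=\theta_aW_a+(1-\theta_a^2)^{1/2}\xi_a,\qquad 0<\theta_a\le1,$$

where the $\xi_a$ are standard normal and independent of each other and of $W$. Given $(W,Z)$, the real variables $X_a$ are independent, and $X_a$ has law $Q_a(\cdot\mid Z_a)$. The Markov kernel $Q_a$ is the *channel* of cell $a$.

We observe $n$ independent copies of $X$. All $\theta_a$ and $Q_a$ are unknown. The nonparanormal model is the case where $\theta_a=1$ and $X_a$ is an increasing function of $Z_a$. The channels absorb the latent scales, so the target is $\mathbf R$. We write $\Gamma$ for the correlation matrix of $\mathrm{vec}(Z)$. Thus $\Gamma_{ab}=\theta_a\theta_b\mathbf R_{ab}$ for $a\neq b$.

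Let $U_a$ be the randomized probability integral transform of $X_a$. It is uniform on $(0,1)$. Its sample ranks are those of $X_a$ with ties broken at random, and our estimators use only these ranks.

**Definition 2 (Scores).** A *score* is a finite sum $g=\sum_lu_l1\{\cdot>s_l\}$, with norm $\|g\|_{tv}=\sum_l|u_l|$. For $a\ne b$ define

$$C_{ab}(s,s')=\mathrm{cov}(1\{U_a>s\},1\{U_b>s'\}),\qquad C_{ab}g(s)=\sum_lu_lC_{ab}(s,s_l).$$

**Definition 3 (Mehler operator).** For $|\rho|\le1$, let $P_\rho\psi(z)=E\psi(\rho z+\sqrt{1-\rho^2}\,\xi)$, where $\xi\sim N(0,1)$. This operator multiplies the Hermite polynomial of degree $k$ by $\rho^k$. In particular $P_\rho P_{\rho'}=P_{\rho\rho'}$.

Put $K_a\psi(s)=E[\psi(Z_a)1\{U_a>s\}]$. For a score $g$ of cell $b$, put $\phi_g(z)=E[g(U_b)\mid Z_b=z]-Eg(U_b)$. Conditional independence gives

$$C_{ab}g=K_aP_{\Gamma_{ab}}\phi_g. \tag{2.1}$$

Finally, let $\mu_a=E(Z_aU_a)$ and $m_a=K_aH/\mu_a$, so that $\int_0^1m_a(s)\,ds=1$.

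### 2.2 Estimate of linearizing scores

We look for scores for which $\phi_g$ is linear. To motivate the construction, take distinct cells $(a,a',b,b')$ with tetrad ratio

$$\kappa=\frac{\Gamma_{ab'}\Gamma_{a'b}}{\Gamma_{ab}\Gamma_{a'b'}}=\frac{\mathbf R_{ab'}\mathbf R_{a'b}}{\mathbf R_{ab}\mathbf R_{a'b'}}.$$

Consider the equations $C_{ab}g=C_{ab'}g'$ and $C_{a'b}g=tC_{a'b'}g'$. By (2.1), Hermite polynomials of degree $k$ give solutions with $t=\kappa^k$. If $|\kappa|<1$, the linear solution has the largest $|t|$.

Split the sample into two halves. From the first half compute the empirical versions $\hat C_{ab}$ of $C_{ab}$ and the empirical distribution functions $\hat F_a$ of $U_a$. Let $L=(\log n)^{\nu+2}$, where $\nu$ is the exponent in (A2) below.

**Step 1.** Call a quadruple $(a,a',b,b')$ *screened* if each of $\hat C_{ab},\hat C_{ab'},\hat C_{a'b},\hat C_{a'b'}$ has supremum norm at least $L^{-3}$. For such a quadruple, call $(t,g,g')$ *feasible* if $nt$ is an integer, $|t|\le L^7$, $\|g\|_{tv},\|g'\|_{tv}\le L^5$, and

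$$\max\Big\{\|\hat C_{ab}g-\hat C_{ab'}g'\|_\infty,\ \|\hat C_{a'b}g-t\hat C_{a'b'}g'\|_\infty,\ \Big|\int\hat C_{ab}g\,d\hat F_a-1\Big|\Big\}\le L^{13}\delta. \tag{2.2}$$

Let $t_*$ be the largest feasible $|t|$, and *retain* the quadruple if $t_*\le1-L^{-1}$. Estimate $m_a$ by

$$\hat m_a(s)=\min\ \max\{\hat C_{ab}g(s):(t,g,g')\text{ feasible},\ |t|\ge t_*^{3/2}\}, \tag{2.3}$$

where the minimum is over retained quadruples with first cell $a$.

**Step 2.** For each $a$, find a score $\hat g_a=\sum_lu_l1\{\cdot>s_l\}$ and numbers $t_b\in[-2,2]$ such that

$$\|\hat g_a\|_{tv}\le2L,\qquad\sum_lu_l\hat m_a(s_l)=1,\qquad\max_{b\ne a}\|\hat C_{ba}\hat g_a-t_b\hat m_b\|_\infty\le L^{16}\delta. \tag{2.4}$$

A knot $s_l$ can be moved down to the nearest first-half observation, or deleted if there is none, without affecting feasibility or the objective in (2.3). We therefore take all knots at observations. For fixed $t$, the problems above are then linear programs in the ranks.

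### 2.3 Estimate of the latent correlation matrix

Theorem 1 below shows that the scored entries have off-diagonal covariances close to $y_ay_b\mathbf R_{ab}$, for some unknown $y_a>0$. The Kronecker expansion determines these numbers.

Fix $a=(i,j)$. The covariances between column $j$ and row $i$ are

$$\Sigma_{(i',j),(i,j')}=\sum_{s=1}^rB_s(i',i)A_s(j,j').$$

They form a matrix of rank at most $r$, and one entry of that matrix is the variance $\Sigma_{aa}$. Rescaling does not change the rank. Let $\mathcal I$ consist of $r$ other cells in the column of $a$, and let $\mathcal J$ consist of $r$ other cells in its row. If $\mathbf R_{\mathcal I\mathcal J}$ is invertible, the Schur complement vanishes, and so

$$\mathbf R_{a\mathcal J}\mathbf R_{\mathcal I\mathcal J}^{-1}\mathbf R_{\mathcal Ia}=1. \tag{2.5}$$

Only off-diagonal entries of $\mathbf R$ occur on the left.

**Step 3.** Let $\hat M$ be the empirical covariance matrix of the variables $\hat g_a(U_a)$ in the first half. For each $a$, choose $(\mathcal I,\mathcal J)$ to maximize $|\det\hat M_{\mathcal I\mathcal J}|$, and set

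$$\hat y_a=(\hat M_{a\mathcal J}\hat M_{\mathcal I\mathcal J}^{-1}\hat M_{\mathcal Ia})^{1/2}.$$

**Step 4.** Let $\tilde S$ be the unbiased sample covariance matrix of the variables $\hat g_a(U_a)/\hat y_a$ in the second half. Let $\hat{\mathbf R}$ be $\tilde S$ with its diagonal replaced by ones. Define $\hat{\mathbf R}_{LR}$ by truncating the singular value decomposition of $\mathcal T(\hat{\mathbf R})$ at rank $\bar r=\lceil(\log n)^{2r+1}\rceil$ and applying $\mathcal T^{-1}$.

If any step is undefined, both estimates are set to the identity. For fixed $r$, the running time is polynomial in $n$ and $pq$.

### 2.4 A second estimate for $r=1$

Let $\mathbf R=A\otimes B$, where $A$ and $B$ are correlation matrices. Linearizing scores need not exist, for instance when $X_a$ is binary. However, Kendall's $\tau$ is nearly linear in a *weak* latent correlation for every channel, and distant columns supply weak correlations.

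Let $\hat{\mathbf T}^{(1)}$ and $\hat{\mathbf T}^{(2)}$ be the Kendall's $\tau$ matrices of the two halves. For $h\le q/2$, fix at least $q/3$ disjoint pairs of columns $(j,j+h)$. Such pairs are obtained by matching neighbours within each residue class modulo $h$. For rows $i\neq i'$ write

$$a=(i,j),\quad a'=(i',j),\quad b=(i,j+h),\quad b'=(i',j+h).$$

Let $N_h$, $D_h$ and $J_h$ be the averages over these pairs of

$$\hat{\mathbf T}^{(1)}_{ab'}\hat{\mathbf T}^{(2)}_{a'b},\qquad\hat{\mathbf T}^{(1)}_{ab}\hat{\mathbf T}^{(2)}_{a'b'},\qquad\hat{\mathbf T}^{(1)}_{ab'}\hat{\mathbf T}^{(2)}_{ab},$$

respectively. Given a constant integer $h_0$, let $\hat h$ be the largest $h\in[h_0,q/2]$ with $N_h\ge\delta^2$. Define

$$\hat B_{ii'}=\mathrm{sign}(J_{\hat h})\min\{1,(N_{\hat h}/D_{\hat h})^{1/2}\}. \tag{2.6}$$

Set $\hat B_{ii'}=0$ if this is undefined, and set $\hat B_{ii}=1$.

## 3 Asymptotic properties of the estimates

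### 3.1 Properties of the scores

Fix $0<c_0\le1/2$ and $\nu\ge1$. The following conditions are imposed on every cell $a$.

**(A1)** (Positive association) $\theta_a\ge c_0$ and $\mu_a\ge c_0$.

**(A2)** (Polynomial invertibility) For every $k\ge1$ and every polynomial $\pi$ of degree at most $k$ with $E\pi(Z_a)=0$,

$$\sup_x|E[\pi(Z_a)1\{X_a>x\}]|\ge c_0k^{-\nu}\|\pi\|_1.$$

**(A3)** (Tetrads) $|\mathbf R_{ab}|\le1-c_0$ for all $b\ne a$. Moreover, some quadruple $(a,a',b,b')$ of distinct cells satisfies

$$\min\{|\mathbf R_{ab}|,|\mathbf R_{ab'}|,|\mathbf R_{a'b}|,|\mathbf R_{a'b'}|\}\ge c_0,\qquad|\kappa|\le1-c_0,\qquad|\Gamma_{ab'}|\le|\Gamma_{a'b'}|.$$

The quadruple need not be known. No moment or smoothness condition is placed on $X_a$. Examples are given in Section 4.

Write $\omega_n=(\log n)^C\sqrt{\log(pq)/n}$ for a sufficiently large $C$.

**Theorem 1.** *In the model of Definition 1, assume (A1)–(A3), $n\ge C$ and $\log(pq)\le n^{1-c_0}$. With probability at least $1-n^{-2}$, Steps 1 and 2 are well defined, and there are $y_a\in[c_0^2/2,2]$ such that*

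$$|\mathrm{cov}(\hat g_a(U_a),\hat g_b(U_b))-y_ay_b\mathbf R_{ab}|\le\omega_n\mathbf R_{ab}^2\qquad\text{for all }a\ne b.$$

*Here the covariance is taken over a new observation.*

Theorem 1 does not use (1.1). Its error vanishes with $\mathbf R_{ab}$, which keeps the errors from accumulating over the $p^2q^2$ entries.

### 3.2 Properties of $\hat{\mathbf R}$ and $\hat{\mathbf R}_{LR}$

**(A4)** (Nondegenerate expansion) $\Sigma$ has the form (1.1), and $\min_a\Sigma_{aa}\ge c_0\max_a\Sigma_{aa}$. For every $a$, some sets $\mathcal I,\mathcal J$ as in Section 2.3 satisfy $|\det\mathbf R_{\mathcal I\mathcal J}|\ge c_0$.

**Theorem 2.** *Under the assumptions of Theorem 1 and (A4), with probability at least $1-n^{-1}$,*

$$\|\hat{\mathbf R}-\mathbf R\|_{\max}\le\omega_n,\qquad\|\hat{\mathbf R}_{LR}-\mathbf R\|_F^2\le\|\mathbf R\|_{op}^2(p^2+q^2)\,\omega_n^2.$$

The level of contamination enters only through the constants. Suppose that $p\asymp q$ and $\|\mathbf R\|_{op}$ is bounded. Then the relative Frobenius error tends to zero even when $p$ grows as $\exp(n^{1-c})$. The bound (1.2) gives this conclusion only when $n\gg p\log p$.

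Up to logarithmic factors, the Frobenius rate cannot be improved even if there is no contamination.

**Proposition 1.** *For each $r$ there are $c_0,c,C>0$ with the following property. If $p,q\ge2r$ and $n\ge\max(p/q,q/p)$, then every estimator has $E\|\hat{\mathbf R}-\mathbf R\|_F^2\ge c(p^2+q^2)/n$ in some model with $X=W$ that satisfies (A1)–(A4) and $\|\mathbf R\|_{op}\le C$.*

### 3.3 Results for $r=1$ without invertibility

**(A5)** (Geometric decay) $\mathbf R=A\otimes B$, and for some unknown $\alpha\in[c_0,1-c_0]$,

$$c_0\alpha^{|j-j'|}\le|A_{jj'}|\le c_0^{-1}\alpha^{|j-j'|}\qquad\text{for all }j,j'.$$

**Theorem 3.** *In the model of Definition 1, assume (A1), (A5) and $n\ge4$. Let $h_0$ be a sufficiently large constant depending on $c_0$. With probability at least $1-n^{-1}$,*

$$\|\hat B-B\|_{\max}\le C\left(\sqrt{\frac{\log(npq)}n}+\frac1{\sqrt q}\right).$$

Here $B$ is any correlation matrix, and the channels are arbitrary apart from (A1). They may produce binary, ordinal, censored or count data. When $q\ge n$, the first term dominates. If $B$ also decays geometrically, transposing the data gives the corresponding result for $A$.

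## 4 Examples and counterexamples

### 4.1 Models that satisfy the conditions

**Proposition 2.** *Consider one cell, and let $f$ be strictly increasing.*

*(i) Let $x_0$ be a code for a missing value, and let $\eta>0$. If, for all $z$,*

$$P(X=f(z)\mid Z=z)-P(X\notin\{f(z),x_0\}\mid Z=z)\ge\eta,$$

*then (A2) holds with $\nu=1$ and $c_0=\eta/4$.*

*(ii) If $P(X=f(z)\mid Z=z)\ge1-\epsilon$ for all $z$, then $\mu\ge\{2(1-\epsilon)^2-1\}/(2\sqrt\pi)$.*

*(iii) Suppose $X=f(Z+\sigma\zeta)$, where $\zeta$ is an independent standard Laplace variable. Then $\mu\ge c_0$ and (A2) holds with $\nu=2$, for some $c_0$ depending only on $\sigma$.*

Consider outliers whose probability and value depend arbitrarily on $Z_a$, with probability at most $\epsilon$. They satisfy (A2) for every $\epsilon<1/2$. The condition on $\mu_a$ is automatic when $\epsilon<1-2^{-1/2}\approx0.293$. For larger $\epsilon$ it is a separate assumption.

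In the next two examples, (A3) is checked on a rectangle $a=(i,j)$, $a'=(i',j)$, $b=(i,j')$, $b'=(i',j')$.

**Example 1.** Let $\Sigma=\mathbf R=A\otimes B$. Suppose that the largest off-diagonal modulus in each row of $A$ and of $B$ lies in $[c,1-c]$, and that $\min_a\theta_a\ge(1-c)\max_a\theta_a$. Then $\kappa=B_{ii'}^2$ and $\mathbf R_{\mathcal I\mathcal J}=A_{jj'}B_{ii'}$. Hence (A3) and (A4) hold with $c_0=c^2$.

**Example 2.** Let $p,q\ge2r$ and

$$\Sigma=\mathbf R=\sum_{s=1}^r\lambda_s(\alpha_s^{|j-j'|})\otimes(\beta_s^{|i-i'|}).$$

The weights $\lambda_s$ are positive and sum to one. The $\alpha_s$ are distinct numbers in $(0,1)$, and so are the $\beta_s$. Adjacent rows and columns give (A3) whenever $\min_a\theta_a/\max_a\theta_a\ge\max_s\beta_s$. For (A4), take $r$ consecutive neighbours on one side of $a$ in each direction. The determinant is $\det(\alpha_s^h)\det(\beta_s^h)\prod_s\lambda_s$ with $1\le h\le r$, which is nonzero by the Vandermonde formula. The constants and the bounds on the eigenvalues of $\mathbf R$ do not depend on $p,q$.

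### 4.2 The conditions (A2) and (A4) cannot be dropped

In Example 2, let all $\theta_a$ equal some $\theta<1$. The same data arise from $\theta_a'=1$ and $\mathbf R'=\theta^2\mathbf R+(1-\theta^2)I$, which has $r+1$ Kronecker terms. Without the determinant condition in (A4), the latent correlation is therefore not identified.

**Proposition 3.** *Let $p,q$ be even and $r=1$. There are two models with binary channels and $\theta_a\equiv1$ that satisfy (A1), (A3) and (A4) for an absolute constant $c_0$, have the same law of $X$, and have different factors $B$.*

Thus (A2) cannot be omitted from Theorem 2, and (A5) cannot be omitted from Theorem 3.

## 5 Discussion

The two halves of the method do different jobs. Tetrads reduce unknown invertible channels to a classical measurement error model. The Kronecker expansion then determines the attenuation through (2.5). Any other structure that stably determines the diagonal of a covariance matrix from its off-diagonal entries could be combined with Theorem 1.

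The results have limits. The channels must act independently, so outliers that are coordinated across cells are excluded. Loh and Tan (2018) allow such outliers but require them to be independent of the clean data, so the two models are not nested. Our latent law is Gaussian, and we do not treat the full transelliptical family. The tolerances in Section 2.2 were chosen to simplify the proofs and lead to large powers of $\log n$. We have not studied numerical performance.

## 6 Appendix

In Sections 6.1–6.3, $n$ is sufficiently large, and $\tilde O(x)$ denotes a quantity bounded by $(\log n)^Cx$. The assumption on $\log(pq)$ gives $n^{-1/2}\le\delta\le2n^{-c_0/2}$.

### 6.1 Three lemmas

Put $\bar\rho=1-c_0$ and $\|\psi\|_{\rm w}=E[(1+Z^2)|\psi(Z)|]$ for $Z\sim N(0,1)$. For centered $\psi$, put $\psi^\perp=\psi-\langle\psi,H\rangle H$. Both the supremum norm and the total variation of $K_a\psi$ are at most $\|\psi\|_1$. For a score $g$ of cell $a$ and centered $\psi$,

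$$\|\phi_g\|_\infty\le\|g\|_{tv},\qquad\langle\phi_g,\psi\rangle=\sum_lu_lK_a\psi(s_l). \tag{6.1}$$

**Lemma 1.** *Assume (A2).*

*(i) If $\psi=P_{\bar\rho}\chi$, where $\chi$ is centered and $\|\chi\|_2\le n$, then $\|\psi\|_{\rm w}\le L\|K_a\psi\|_\infty+n^{-1}$.*

*(ii) There is a score $h_a$ with $\|h_a\|_{tv}\le L$ and $\|P_\rho(\phi_{h_a}-H)\|_2\le n^{-1}$ for all $|\rho|\le\bar\rho$.*

*Proof.* Choose $k\le C\log n$ with $\bar\rho^k\le n^{-4}$. Let $\Pi$ be the space of centered polynomials of degree at most $k$. Every event $\{X_a>x\}$ equals some $\{U_a>s\}$ almost surely. Hence (A2) gives $\|\pi\|_1\le c_0^{-1}k^\nu\|K_a\pi\|_\infty$ on $\Pi$.

(i) The projection of $\psi$ onto $\Pi$ is within $n^{-3}$ of $\psi$ in $L^2$. Therefore

$$\|\psi\|_1\le C(\log n)^\nu(\|K_a\psi\|_\infty+n^{-3}).$$

Split the expectation at $Z^2=20\log n$ and apply Cauchy–Schwarz to the tail. This gives $\|\psi\|_{\rm w}\le C\log n\,\|\psi\|_1+n^{-4}\|\psi\|_2$, and (i) follows.

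(ii) Let $u$ be $H$ clipped at $\pm\log n$, so that $\|u-H\|_2\le n^{-2}$. On $\Pi$ we have

$$|\langle u,\pi\rangle|\le\log n\,\|\pi\|_1\le L\|K_a\pi\|_\infty.$$

The functionals $\pi\mapsto\pm K_a\pi(s)$, $s\in[0,1]$, form a compact subset of the finite dimensional dual of $\Pi$, since $U_a$ has no atoms. By the separation theorem, $\langle u,\cdot\rangle/L$ is a finite convex combination of them. By (6.1), some score $h_a$ with $\|h_a\|_{tv}\le L$ has $\phi_{h_a}-u$ orthogonal to $\Pi$. This difference is also centered, so $\|P_\rho(\phi_{h_a}-u)\|_2\le2Ln^{-4}$. ∎

**Lemma 2.** *For centered $e\in L^2$ and $|\rho|\le1$, we have $\|P_\rho e\|_{\rm w}\le2\|e\|_{\rm w}$ and $\|P_\rho e^\perp\|_1\le C\rho^2\|e\|_{\rm w}$.*

*Proof.* The operator $P_\rho$ is self-adjoint and preserves positivity, and $P_\rho(1+H^2)\le2(1+H^2)$. This gives the first bound.

Clearly $\|e^\perp\|_{\rm w}\le C\|e\|_{\rm w}$. For $\rho^2>1/2$, the second bound follows because $P_\rho$ is a contraction in $L^1$. Otherwise, let $\gamma$ and $\varphi$ be the densities of $N(0,1)$ and $N(0,1-\rho^2)$. Since $e^\perp$ is orthogonal to $1$ and $H$,

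$$\gamma(y)P_\rho e^\perp(y)=\int e^\perp(z)\gamma(z)\{\varphi(y-\rho z)-\varphi(y)+\rho z\varphi'(y)\}\,dz.$$

The expression in braces has $L^1(dy)$ norm at most $\frac12\rho^2z^2\int|\varphi''|\le C\rho^2z^2$. ∎

**Lemma 3.** *Let $G_1,\dots,G_m$ be centered jointly Gaussian vectors whose joint covariance is at most $\Lambda\ge1$ times its block diagonal part. Given these vectors, let $\zeta_1,\dots,\zeta_m$ be independent, with the law of $\zeta_l$ depending only on $G_l$. If each $\zeta_l$ lies in a fixed interval of length $b$, then*

$$E\exp\Big\{\sum_lv_l(\zeta_l-E\zeta_l)\Big\}\le\exp(\Lambda b^2\|v\|^2/8).$$

*Proof.* Under this covariance condition, Theorem 1(i) of Chen, Dafnis and Paouris (2015) states that $E\prod_lf_l(G_l)\le\prod_l\{Ef_l(G_l)^\Lambda\}^{1/\Lambda}$ for nonnegative $f_l$. Take $f_l(G_l)=E[e^{v_l(\zeta_l-E\zeta_l)}\mid G_l]$, and apply Jensen's inequality and Hoeffding's lemma. ∎

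### 6.2 Proof of Theorem 1

Apply Hoeffding's inequality on a grid of mesh $1/n$, and use the monotonicity of distribution functions. With probability at least $1-n^{-2}$,

$$\max_{a\ne b}\|\hat C_{ab}-C_{ab}\|_\infty+\max_a\sup_s|\hat F_a(s)-s|\le C\delta. \tag{6.2}$$

The rest of the proof is deterministic on this event.

**Step 1. The linear solution is feasible.** The Hermite expansion gives $\|C_{ab}\|_\infty\le|\Gamma_{ab}|/4$. Thus the four entries of $\Gamma$ in a screened quadruple have modulus at least $L^{-3}$, and $L^{-6}\le|\kappa|\le L^6$. Conversely, Lemma 1(ii) gives

$$L^2\|C_{ab}\|_\infty\ge|\mathrm{cov}(h_a(U_a),h_b(U_b))|\ge|\Gamma_{ab}|-2L/n.$$

Hence the quadruple in (A3) is screened.

For any screened quadruple, take

$$g_0=\frac{h_b}{\mu_a\Gamma_{ab}},\qquad g_0'=\frac{h_{b'}}{\mu_a\Gamma_{ab'}},$$

and let $t_0$ be $\kappa$ rounded away from zero to a multiple of $1/n$. Both scores have norm at most $L^5$. By (2.1) and Lemma 1(ii), $C_{ab}g_0$ and $C_{ab'}g_0'$ both equal $m_a+\tilde O(1/n)$. Similarly, $C_{a'b}g_0$ and $t_0C_{a'b'}g_0'$ both equal

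$$\frac{\Gamma_{a'b}}{\mu_a\Gamma_{ab}}K_{a'}H+\tilde O(1/n).$$

Replacing $C$ by $\hat C$ changes these functions by at most $CL^{12}\delta$. Also $\int m_a\,d\hat F_a=1+O(\delta)$. Hence $(t_0,g_0,g_0')$ is feasible, and

$$t_*\ge|t_0|\ge|\kappa|,\qquad\|\hat C_{ab}g_0-m_a\|_\infty\le L^6\delta. \tag{6.3}$$

**Step 2. Consequences of feasibility.** For any feasible $(t,g,g')$, put

$$\psi=P_{\Gamma_{ab}}\phi_g,\qquad e_1=\psi-P_{\Gamma_{ab'}}\phi_{g'},\qquad e_2=P_{\Gamma_{a'b}}\phi_g-tP_{\Gamma_{a'b'}}\phi_{g'}.$$

By (2.1), (2.2) and (6.2), each of $\|K_ae_1\|_\infty$, $\|K_{a'}e_2\|_\infty$ and $|\int_0^1K_a\psi-1|$ is at most $2L^{13}\delta$. Since all off-diagonal entries of $\Gamma$ have modulus at most $\bar\rho$, Lemma 1(i) applies. We obtain

$$\|e_1\|_{\rm w},\ \|e_2\|_{\rm w}\le3L^{14}\delta,\qquad\|\psi\|_2\ge1/2. \tag{6.4}$$

**Step 3. If $|\kappa|\le1$, then $t_*\le|\kappa|+L^{-8}$.** Eliminating $\phi_{g'}$ gives

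$$(P_\kappa-t)P_{\Gamma_{a'b'}}\psi=P_{\Gamma_{ab'}}e_2-tP_{\Gamma_{a'b'}}e_1.$$

The right side has supremum norm $\tilde O(1)$ and $L^1$ norm $\tilde O(\delta)$. Its $L^2$ norm is therefore $\tilde O(\sqrt\delta)$.

Suppose that $|t|>|\kappa|+L^{-8}$. On centered functions $P_\kappa$ has $L^2$ norm $|\kappa|$, so $\|P_{\Gamma_{a'b'}}\psi\|_2=\tilde O(\sqrt\delta)$. Choose $k\le C\log\log n$ with $\bar\rho^kL^5\le1/4$, and split the Hermite expansion of $\psi$ at degree $k$. Then

$$\|\psi\|_2\le L^{3k}\,\tilde O(\sqrt\delta)+1/4<1/2,$$

because $L^{3k}=n^{o(1)}$. This contradicts (6.4), and the claim follows.

In particular, the quadruple in (A3) is retained. Moreover, every retained quadruple has $|\kappa|\le t_*\le1-L^{-1}$, so the claim applies to it. Using $|\kappa|\ge L^{-6}$, we get

$$t_*^{3/2}\le|\kappa|(1+L^{-2})(1-L^{-1})^{1/2}\le|\kappa|.$$

Thus $(t_0,g_0,g_0')$ enters every maximum in (2.3). By (6.3), $\hat m_a\ge m_a-L^6\delta$.

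**Step 4. The upper bound on $\hat m_a$.** Take the quadruple in (A3) and any feasible triple with $|t|\ge t_*^{3/2}$. Then $|\kappa|^{3/2}\le|t|\le1$ and $c_0^2\le|\kappa|\le1-c_0$. The ratio $x=\Gamma_{ab'}/\Gamma_{a'b'}$ lies in $[-1,1]$, and

$$(P_\kappa-t)\psi=P_xe_2-te_1=:e,\qquad\|e\|_{\rm w}\le9L^{14}\delta.$$

On the orthogonal complement of $1$ and $H$, the operator $P_\kappa$ has $L^2$ norm $\kappa^2<|t|$. Hence

$$\psi^\perp=-\sum_{l\ge0}t^{-l-1}P_{\kappa^l}e^\perp.$$

Lemma 2 now gives

$$\|\psi^\perp\|_1\le C|t|^{-1}\sum_{l\ge0}|\kappa|^{l/2}\|e\|_{\rm w}\le CL^{14}\delta.$$

So $K_a\psi$ is within $CL^{14}\delta$ of a multiple of $m_a$. Integrating over $(0,1)$ shows that the multiple is $1+O(L^{14}\delta)$. Together with (6.2) and Step 3, this yields

$$\max_a\|\hat m_a-m_a\|_\infty\le L^{15}\delta. \tag{6.5}$$

**Step 5. The scores.** By (6.1) and (6.5), every score of cell $a$ with $\|g\|_{tv}\le2L$ satisfies

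$$\sum_lu_l\hat m_a(s_l)=\langle\phi_g,H\rangle/\mu_a+\tilde O(\delta). \tag{6.6}$$

A multiple $\lambda h_a$ with $\lambda=\mu_a(1+o(1))$ therefore meets the equality in (2.4). It meets the other constraints with $t_b=\lambda\Gamma_{ab}\mu_b$. So (2.4) has a solution.

Let $\hat g_a$ be any solution, and put $\phi_a=\phi_{\hat g_a}$ and $x_a=\langle\phi_a,H\rangle$. By (6.6), $x_a\in[c_0/2,2]$. Choose $b_*\ne a$ to maximize $|\Gamma_{ab_*}|$, which is then at least $c_0^3$. Put

$$e=P_{\Gamma_{ab_*}}\phi_a-(t_{b_*}/\mu_{b_*})H.$$

By (2.4), (6.2) and (6.5), $\|K_{b_*}e\|_\infty=\tilde O(\delta)$. Lemma 1(i) gives $\|e\|_{\rm w}=\tilde O(\delta)$. For every $b\ne a$, Lemma 2 then gives

$$\|P_{\Gamma_{ab}}\phi_a^\perp\|_1=\|P_{\Gamma_{ab}/\Gamma_{ab_*}}e^\perp\|_1=\tilde O(\delta\Gamma_{ab}^2).$$

Since $\|\phi_b\|_\infty\le2L$,

$$\mathrm{cov}(\hat g_a(U_a),\hat g_b(U_b))=\langle\phi_b,P_{\Gamma_{ab}}\phi_a\rangle=x_ax_b\Gamma_{ab}+\tilde O(\delta\Gamma_{ab}^2).$$

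The theorem follows with $y_a=\theta_ax_a$. ∎

### 6.3 Proof of Theorem 2

Condition on a first half for which (6.2) holds.

**Step 1. The entrywise bound.** Theorem 1 and (6.2) give $\hat M_{ab}=y_ay_b\mathbf R_{ab}+\tilde O(\delta)$ for $a\neq b$. By (A4), the maximal determinant in Section 2.3 has modulus at least $c$. The same is then true of the corresponding submatrix of $(y_ay_b\mathbf R_{ab})$. For this latter matrix, the formula for $\hat y_a^2$ returns exactly $y_a^2$, by (2.5). All entries are bounded, so Cramer's rule gives $\hat y_a=y_a+\tilde O(\delta)$.

Let $Y$ be the $p\times q$ matrix $(\hat g_a(U_a)/\hat y_a)$ for a new observation, and let $S=\mathrm{cov}(\mathrm{vec}(Y))$. Then

$$|S_{ab}-\mathbf R_{ab}|=\tilde O(\delta|\mathbf R_{ab}|),\qquad a\ne b.$$

Each entry of $Y$ lies in an interval of length $CL$. Hoeffding's inequality for U-statistics gives $\|\tilde S-S\|_{\max}=\tilde O(\delta)$ with probability at least $1-n^{-2}$. This proves the first bound. Since $\|\mathbf R\|_F^2\ge pq$, it also shows that

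$$\hat{\mathbf R}-\mathbf R=(\tilde S-S)+E_1,\qquad\|E_1\|_F=\tilde O(\delta\|\mathbf R\|_F). \tag{6.7}$$

**Step 2. The rearranged sampling error.** Let $\Lambda=\|\mathbf R\|_{op}\ge1$ and $\Theta=\mathrm{diag}(\theta_a)$. Then $\Gamma=\Theta\mathbf R\Theta+I-\Theta^2\preceq\Lambda I$. Put $V=(Y-Y')/\sqrt2$, where $Y'$ is an independent copy of $Y$. By Lemma 3, $\mathrm{vec}(V)$ is sub-Gaussian with variance proxy $C\Lambda L^2$. Taking $1/4$-nets of the two unit spheres gives, for $u=\log(npq)$,

$$(E\|V\|_{op}^{2u})^{1/u}\le C\Lambda L^2(p+q+u).$$

The matrix $N=\mathcal T(\mathrm{vec}(V)\mathrm{vec}(V)^\top)$ equals $V^\top\otimes V^\top$ up to permutations of rows and columns. Hence $\|N\|_{op}=\|V\|_{op}^2$. Furthermore, $\mathcal T(\tilde S)$ is an average, over pairings of the second half, of means of $m\asymp n$ independent copies $N_l$ of $N$.

For fixed matrices $N_l$ and independent random signs $\varepsilon_l$, the inequality for rectangular Rademacher series (Tropp, 2012, Theorem 1.5) implies

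$$P\Big(\Big\|\sum_l\varepsilon_lN_l\Big\|_{op}\ge x\Big)\le(p^2+q^2)\exp\Big(-\frac{x^2}{2\sum_l\|N_l\|_{op}^2}\Big).$$

Symmetrization, integration of this tail and Minkowski's inequality give

$$(E\|\mathcal T(\tilde S-S)\|_{op}^u)^{1/u}\le C\sqrt{u/n}\,(E\|V\|_{op}^{2u})^{1/u}.$$

By Markov's inequality, with probability at least $1-n^{-2}$,

$$\|\mathcal T(\tilde S-S)\|_{op}=\tilde O(\Lambda(p+q)\delta). \tag{6.8}$$

**Step 3. Approximation of $\mathbf R$ by a short expansion.** Rescale $\Sigma$ so that its diagonal lies in $[c_0,1]$. The $p\times q$ matrix $(\Sigma_{aa})$ has rank at most $r$. Truncating the binomial series at $x=1$ gives a polynomial $\pi$ of degree $k\le C\log n$ with $|\pi(x)\sqrt x-1|\le1/n$ on $[c_0,1]$. By the multinomial formula, the $p\times q$ matrix $(\pi(\Sigma_{aa}))$ has rank at most $(k+1)^r$.

Hence $D=\mathrm{diag}(\pi(\Sigma_{aa}))$ is a sum of at most $(k+1)^r$ Kronecker products. The matrix $G=D\Sigma D$ satisfies

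$$\mathrm{rank}\,\mathcal T(G)\le r(k+1)^{2r}\le\bar r,\qquad\|G-\mathbf R\|_F\le3\|\mathbf R\|_F/n.$$

**Step 4. Conclusion.** The definition of $\hat{\mathbf R}_{LR}$ gives $\|\hat{\mathbf R}-\hat{\mathbf R}_{LR}\|_F\le\|\hat{\mathbf R}-G\|_F$. Expanding the squares,

$$\|\hat{\mathbf R}_{LR}-G\|_F^2\le2\,\mathrm{tr}\{(\hat{\mathbf R}_{LR}-G)^\top(\hat{\mathbf R}-G)\}.$$

Since $\mathcal T(\hat{\mathbf R}_{LR}-G)$ has rank at most $2\bar r$,

$$\|\hat{\mathbf R}_{LR}-G\|_F\le2\sqrt{2\bar r}\,\|\mathcal T(\tilde S-S)\|_{op}+2\|E_1\|_F+2\|G-\mathbf R\|_F.$$

The second bound follows from (6.7), (6.8) and $\|\mathbf R\|_F^2\le\Lambda pq$. ∎

### 6.4 Proof of Theorem 3

We may assume that $q$ exceeds a large constant, since otherwise the bound is trivial. Write $\beta=B_{ii'}$ and $x_h=|\beta|\alpha^h$.

**Step 1. Means.** Let $(\tilde Z,\tilde U)$ be an independent copy of $(Z,U)$. The function $E[\mathrm{sign}(U_a-\tilde U_a)\mid Z_a,\tilde Z_a]$ is centered and bounded by one. Its linear Hermite component is $2\mu_a(Z_a-\tilde Z_a)$. Hence the population Kendall's $\tau$ satisfies

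$$|\mathbf T_{ab}-8\mu_a\mu_b\Gamma_{ab}|\le\Gamma_{ab}^2.$$

By (A1), $\mathbf T_{ab}=v_av_b\mathbf R_{ab}\{1+O(|\mathbf R_{ab}|)\}$, where $v_a=\sqrt8\mu_a\theta_a\asymp1$.

Let $\lambda_h\asymp\alpha^{2h}$ be the average of $A_{j,j+h}^2v_av_{a'}v_bv_{b'}$ over the pairs at lag $h$. The two halves are independent. Thus, for $h\ge h_0$,

$$EN_h=\beta^2\lambda_h\{1+O(\alpha^h)\},\qquad ED_h=\lambda_h\{1+O(\alpha^h)\},\qquad EJ_h=\beta\lambda_h', \tag{6.9}$$

where $\lambda_h'>0$ and $\lambda_h'\asymp\alpha^{2h}$. We take $h_0$ so large that the relative errors here are at most $1/4$ and $|A_{j,j+h}|\le1/2$.

**Step 2. Fluctuations.** Each of the three statistics is an average of products $\hat\tau_j\hat\tau_j'$, whose factors come from different halves. Let $\tau_j,\tau_j'$ be their means.

The kernels of the $\hat\tau_j$ involve disjoint pairs of cells in two rows. The latent covariance of those two rows has norm at most $2\|A\|_{op}\le C$, and each pair has covariance at least $I/2$. Lemma 3 therefore applies to the kernels with a constant $\Lambda$. Averaging over pairings of observations and using Jensen's inequality gives

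$$E\exp\Big\{\sum_jc_j(\hat\tau_j-\tau_j)\Big\}\le\exp\Big(C\sum_jc_j^2/n\Big).$$

The same holds for the $\hat\tau_j'$. Now write

$$\hat\tau_j\hat\tau_j'-\tau_j\tau_j'=(\hat\tau_j-\tau_j)\hat\tau_j'+\tau_j(\hat\tau_j'-\tau_j').$$

For the first term, condition on the second half, on the event that all $|\hat\tau_j'-\tau_j'|\le C\delta$. A union bound shows that, with probability at least $1-n^{-1}$, for all $i,i',h$,

$$|N_h-EN_h|\le\frac{C\delta(x_h+\delta)}{\sqrt q},\qquad|D_h-ED_h|+|J_h-EJ_h|\le\frac{C\delta(\alpha^h+\delta)}{\sqrt q}. \tag{6.10}$$

**Step 3. The selected lag.** By (6.9) and (6.10), $N_h\ge\delta^2$ implies $x_h\ge c\delta$, and $N_h<\delta^2$ implies $x_h\le C\delta$. If no lag is selected, then $|\beta|\le C\delta$ and $\hat B_{ii'}=0$, as required.

Otherwise $\alpha^{\hat h}\ge x_{\hat h}\ge c\delta$. All three statistics then have relative fluctuation $O(q^{-1/2})$. So $J_{\hat h}$ has the sign of $\beta$, and

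$$|\hat B_{ii'}-\beta|\le C|\beta|(\alpha^{\hat h}+q^{-1/2})\le C(x_{\hat h}+q^{-1/2}).$$

If $\hat h<\lfloor q/2\rfloor$, maximality gives $x_{\hat h}=x_{\hat h+1}/\alpha\le C\delta$. If $\hat h=\lfloor q/2\rfloor$, then $x_{\hat h}\le Cq^{-1/2}$. ∎

### 6.5 Proofs of the propositions

**Proof of Proposition 1.** By symmetry assume $p\ge q$. Let $\mathbf R_0$ be the matrix of Example 2 with $\lambda_s=1/r$ and $\alpha_s=\beta_s=s/(r+1)$. Its eigenvalues lie in $[c,C]$. Put $A_1=(\alpha_1^{|j-j'|})$.

At least half of the symmetric $p\times p$ sign matrices $E$ with zero diagonal satisfy $\|E\|_{op}\le C\sqrt p$. For large $p$, greedy packing selects $e^{cp^2}$ of them with pairwise squared Frobenius distances at least $cp^2$. Put

$$\mathbf R_E=\mathbf R_0+\eta(nq)^{-1/2}A_1\otimes E,$$

where $\eta$ is a small constant. The perturbation has operator norm at most $C\eta$, because $nq\ge p$. Each $\mathbf R_E$ is thus a correlation matrix with $r$ Kronecker terms and eigenvalues in $[c,C]$. It satisfies (A3) and (A4) for small $c_0$. Conditions (A1) and (A2) hold by Proposition 2.

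The pairwise squared Frobenius distances are at least $c\eta^2p^2/n$. The Kullback–Leibler divergences between the samples are at most $C\eta^2p^2$. Fano's lemma proves the claim. For bounded $p$, apply Le Cam's two point bound to $\pm E$. ∎

**Proof of Proposition 2.** (i) Define a $\pm1$ valued step function $g$ that changes sign at the images under $f$ of the sign changes of $\pi$, with $g(f(z))=\mathrm{sign}\,\pi(z)$ almost everywhere. Then reset $g(x_0)=0$. The total variation of $g$ is at most $2k+2\le4k$. By assumption, $\mathrm{sign}\,\pi(z)\,E[g(X)\mid Z=z]\ge\eta$ almost everywhere. Therefore

$$\eta\|\pi\|_1\le E[\pi(Z)g(X)]\le4k\sup_x|E[\pi(Z)1\{X>x\}]|.$$

(ii) We have $4\mu=E[(Z-\tilde Z)\,\mathrm{sign}(U-\tilde U)]$. Given $(Z,\tilde Z)$, the signs of $Z-\tilde Z$ and $U-\tilde U$ agree with probability at least $(1-\epsilon)^2$. The claim follows from $E|Z-\tilde Z|=2/\sqrt\pi$.

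(iii) The formula in (ii) shows that $\mu$ is positive and depends only on $\sigma$. In the rest of this proof, norms refer to Lebesgue measure. Put

$$F(x)=E[\pi(Z)1\{Z>x\}],\qquad G(x)=E[\pi(Z)1\{Z+\sigma\zeta>x\}].$$

Then $F=G-\sigma^2G''$, and $F$ is $e^{-x^2/2}$ times a polynomial of degree at most $k-1$. For any function $v$ of this form with degree at most $k+1$, the recurrences for Hermite functions give $\|v'\|_2+\|xv\|_2\le C\sqrt k\|v\|_2$. Cauchy–Schwarz then gives $\|v\|_1\le Ck^{1/4}\|v\|_2$. With constants depending on $\sigma$,

$$\|F\|_2^2=\int G\,(F-\sigma^2F'')\le Ck^{5/4}\|G\|_\infty\|F\|_2.$$

Hence $E|\pi(Z)|=\|F'\|_1\le Ck^{3/4}\|F\|_2\le Ck^2\|G\|_\infty$. ∎

**Proof of Proposition 3.** First let $p=q=2$, with off-diagonal entries $\alpha$ in $A$ and $\beta$ in $B$. Let $X_a\in\{-1,1\}$ with $E[X_a\mid Z_a]=f(Z_a)$, where $f$ is odd. Products of an odd number of entries have mean zero. The law of $X$ is therefore determined by the four numbers

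$$\langle f,P_\alpha f\rangle,\quad\langle f,P_\beta f\rangle,\quad\langle f,P_{\alpha\beta}f\rangle,\quad E\prod_af(Z_a).$$

Start from $(\alpha,\beta)=(1/2,1/3)$ and $f(z)=\frac12\sin z$. The gradients in $f$ of the first three numbers are nonzero multiples of $\sin(z/2)$, $\sin(z/3)$ and $\sin(z/6)$. The fourth gradient is $4E[\prod_{b\ne a}f(Z_b)\mid Z_a=z]$. It is a finite sum of sines, in which the frequency $\alpha+\beta+\alpha\beta=1$ has a nonzero coefficient. The four gradients are thus bounded, odd and linearly independent.

Perturb $f$ within their span. The Jacobian of the four numbers is the Gram matrix of the gradients, which is invertible. By the implicit function theorem, every $\beta'$ close to $1/3$ has a corresponding odd $f'$, uniformly close to $f$, that gives the same law of $X$. Condition (A1) holds since $\mu_a=\frac14\langle f,H\rangle>0$, and likewise for $f'$. Conditions (A3) and (A4) follow from Example 1. For even $p$ and $q$, use block diagonal factors built from these $2\times2$ blocks. ∎
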